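# Listing closed connected subgraphs under monotone pruning, in linear space and expected time near-linear in their volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary covariates carried by the vertices of a graph can be pooled over connected subgraphs. Tarone's testability makes it possible to test all the resulting closed connected subgraphs (CCSs), provided that their enumeration can be pruned. The CALDERA scheme allows such pruning but has no running-time bound, and the best bound we know of that allows it is quadratic in the number of vertices for each CCS. Consider $n$ samples, $p$ vertices, $m$ edges, and any pruning rule on patterns that is closed under taking subsets. We give an always-correct randomized algorithm using $O(np+m)$ space. After a linear set-up, it spends amortized expected time $O(n\,\mathrm{vol}(S)\log p)$ on each reported CCS $S$, where $\mathrm{vol}(S)$ is the sum of the degrees in $S$ and a query to the rule is charged $O(n)$. The rule may tighten during the run. For fixed rules, we also obtain a deterministic variant that is slower by a factor $O(n+\log p)$, and a polynomial-space variant whose worst-case delay is, with high probability, near-linear in $m$ and polynomial in $n$. In the worst case, the exponent of the graph size in the cost per CCS is optimal. This holds unconditionally when the rule is an oracle, and under the Strong Exponential Time Hypothesis for explicit rules.

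## 1 Introduction

In a bacterial genome-wide association study, one resistance gene may be represented by many $k$-mers, each present in only some of the resistant strains. These $k$-mers are close to each other in the De Bruijn graph, which suggests testing one pooled covariate for each connected subgraph. There are far too many subgraphs to visit. However, the procedure of Tarone [1990] discards covariates that are present in too many samples, and pooling more vertices can only add samples. What is needed is an enumeration that grows subgraphs and stops when their covariate is discarded.

Roux de Bézieux et al. [2021] designed CALDERA for this purpose. They arrange the closed connected subgraphs (CCSs) in a tree that increases for inclusion, and their main theorem states that their procedure returns exactly the children of a given CCS. It does not bound the running time. Haraguchi and Nagamochi [2020] obtain polynomial delay with a tree that decreases for inclusion, and so does not support this pruning. Watanabe et al. [2024] compare several related algorithms experimentally. For unions of sets, which correspond to a complete graph without pruning, Mary and Strozecki [2019] give delay $O(np)$.

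The best guarantee we know of that allows pruning comes from the algorithm of Boley et al. [2010] for strongly accessible set systems. With $n$ samples, $p$ vertices and $m$ edges, it yields delay $O(p(np+m))$ in linear space. This is quadratic in $p$ even on sparse graphs, and De Bruijn graphs have millions of vertices.

**Contributions.** We build a different increasing tree on the CCSs and prove that it can be explored, under pruning and in linear space, at an amortized expected cost of $O(n\,\mathrm{vol}(S)\log p)$ per CCS (Theorem 1). On graphs of bounded degree, such as De Bruijn graphs, this replaces $O(np^2)$ by $O(n|S|\log p)$. That is within a logarithmic factor of the time needed to read the covariates of $S$. For fixed rules, Theorem 2 bounds the worst-case delay with high probability, and Theorem 3 removes the randomness at some extra cost. Theorem 4 gives worst-case lower bounds. Proofs are in Supplementary S-1.

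**Notation and goal.** Let $G=(V,E)$ be a connected simple graph with $p\ge2$ numbered vertices and $m$ edges. Each vertex $v$ has a *pattern* $I(v)\subseteq[n]$, the set of samples in which its covariate equals 1. We identify subgraphs with vertex sets. For $S\subseteq V$, let $I(S)=\bigcup_{v\in S}I(v)$, let $Ne(S)$ be the set of neighbors of $S$ outside $S$, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg_G(v)$. Both $|S|$ and $|Ne(S)|$ are at most $\mathrm{vol}(S)\le 2m$.

**Definition 1.** A nonempty connected set $S$ is *closed* if $I(v)\not\subseteq I(S)$ for all $v\in Ne(S)$. The family of these sets is $\mathcal C$. A *pruning rule* is a family $\mathcal D$ of subsets of $[n]$ that is closed under taking subsets. A CCS $S$ is *admissible* if $I(S)\in\mathcal D$.

Our goal is to list the admissible CCSs. We allow *adaptive* rules: after each output, $\mathcal D$ may be replaced by a smaller pruning rule, determined by the sequence of outputs so far. We work on a word RAM that draws random integers in constant time. The rule is accessed through membership queries, each charged $O(n)$ time, and its internal resources are not counted.

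## 2 Exploring the admissible CCSs at a cost proportional to their volume

### 2.1 Testability as a pruning rule

For Fisher's exact test, the smallest attainable p-value of $S$ is a function $\psi(|I(S)|)$. Let $k_0$ be the least positive integer $k$ such that at most $k$ CCSs satisfy $\psi(|I(S)|)\le\alpha/k$. Tarone's procedure at level $\alpha$ declares a CCS significant when its p-value is at most $\alpha/k_0$. The associated pruning rules are
$$\mathcal D_k=\Big\{X\subseteq[n]:\ \min_{|X|\le s\le n}\psi(s)\le\alpha/k\Big\}.$$
Since $k_0$ is unknown, $k$ is raised as CCSs are discovered, which makes the rule adaptive.

### 2.2 Two sources of wasted work

A CCS can have up to $p-1$ extensions by one neighbor. Computing the closure of each and checking that it is new costs up to $np+m$ per extension, even when none is new. Two kinds of duplicates are responsible.

First, a CCS can be reached from one starting vertex in many orders. We use only extensions that add an inclusion-minimal set of samples, and pay for each in proportion to the number of samples added. Minimal extensions, and the disjointness of the differences between a set and its covers, are classical for concept lattices [Bordat, 1986]. Lemma 2 is a counterpart for graphs, weighted by volume. We combine it with the grouping of neighbors used in CALDERA and with excluded vertices as in Boley et al. [2010].

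Second, a CCS can be reached from many starting vertices. We rank the vertices at random and abandon a closure when it meets a vertex of better rank. This device is familiar from cycle-leader algorithms [Knuth, 1972] and least-element lists [Cohen, 1997]. Here the ranking is weighted by degree, and the analysis must allow the reported family to depend on the ranking.

### 2.3 Building and traversing the tree

When $I(w)\subseteq X$, let $K(w,X)$ be the component of $w$ in the subgraph induced by $\{u:I(u)\subseteq X\}$. For $S\in\mathcal C$ and $v\in Ne(S)$, put
$$R_S(v)=I(v)\setminus I(S),\qquad S+v=K\big(v,I(S)\cup I(v)\big),$$
$$Q_S(v)=\{u\in Ne(S):R_S(u)=R_S(v)\}.$$
Order $Ne(S)$ by increasing $|R_S(v)|$, breaking ties by vertex number, and call this order $\prec_S$. A neighbor $v$ is a *pivot* of $S$ if no $u\prec_S v$ satisfies $R_S(u)\subseteq R_S(v)$. We write $S\to T$ when $T=S+v$ for a pivot $v$.

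To draw the *ranking* of $V$, give each vertex $v$ exactly $\deg(v)$ tokens, shuffle the $2m$ tokens uniformly, and order the vertices by their first token. The *root* $\rho(T)$ is the first vertex of $T$ in the ranking.

**Definition 2.** Let $r\in T\in\mathcal C$. The *$r$-chain* $S_0,\dots,S_\ell=T$ starts at $S_0=K(r,I(r))$. While $S_j\ne T$, it continues with $S_{j+1}=S_j+v_j$, where $v_j$ is the $\prec_{S_j}$-first vertex of $Ne(S_j)\cap T$. Its *excluded set* is
$$F(r,T)=\bigcup_{j<\ell}\{u\in Ne(S_j):u\prec_{S_j}v_j\}.$$
The *parent* $\mathcal P(T)$ is the next-to-last set of the $\rho(T)$-chain of $T$, or $\emptyset$ if that chain has only one set.

This is a reduction in the sense of reverse search [Avis and Fukuda, 1996].

**Lemma 1.** The map $\mathcal P$ defines a tree on $\mathcal C\cup\{\emptyset\}$, rooted at $\emptyset$ and increasing for inclusion. For $S,T\in\mathcal C$, we have $\mathcal P(T)=S$ if and only if:

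- (C1) $T=S+v$ for a pivot $v$ of $S$;
- (C2) $Q_S(v)\cap F(\rho(S),S)=\emptyset$;
- (C3) $\rho(T)=\rho(S)$.

Pivots can be found, and (C2) checked, without computing any closure. The next inequality pays for all this work.

**Lemma 2.** For every $T\in\mathcal C$ and $i\in I(T)$, the sets $S$ with $S\to T$ and $i\notin I(S)$ are pairwise disjoint. Consequently,
$$\sum_{S\,:\,S\to T}|I(T)\setminus I(S)|\,\mathrm{vol}(S)\le n\,\mathrm{vol}(T).$$

Condition (C3) is checked by a procedure GROW$(r,X)$. It searches $K(r,X)$ breadth-first from $r$, reading adjacency lists in a fixed order. It fails as soon as it discovers a vertex of $K(r,X)$ ranked before $r$, and otherwise returns $K(r,X)$.

**Algorithm 1.** Listing the admissible CCSs. Strikes are local to each call.

```
 1 procedure LIST
 2   draw the ranking
 3   for each vertex r, in rank order:
 4     if I(r) ∈ D and GROW(r, I(r)) returns T: EXPLORE(T, r, ∅)

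 5 procedure EXPLORE(S, r, F)
 6   output S
 7   compute Ne(S) and the sizes |R_S(u)|; sort Ne(S) by ≺_S
 8   for each v ∈ Ne(S), in this order:
 9     if v is not struck and I(S) ∪ I(v) ∈ D:
10       B ← {u ∈ Ne(S) : R_S(v) ⊆ I(u)}; strike the vertices of B
11       Q ← {u ∈ B : |R_S(u)| = |R_S(v)|}
12       if Q ∩ F = ∅ and GROW(r, I(S) ∪ I(v)) returns T:
13         EXPLORE(T, r, F ∪ {u ∈ Ne(S) : u ≺_S v})
```

**Theorem 1.** For any adaptive pruning rule, the call EXPLORE on $S$ recurses on exactly those children of $S$ that are admissible when their turn comes. Algorithm 1 outputs no CCS twice, outputs only currently admissible CCSs, and outputs every CCS admissible for the final rule. It uses $O(np+m)$ space. If $\mathcal L$ is the family of outputs, its expected running time is
$$O\Big(np+m+n\log p\cdot\mathbb E\sum_{S\in\mathcal L}\mathrm{vol}(S)\Big).$$

For a fixed rule, $\mathcal L$ is the family of admissible CCSs and is not random. Pruned CCSs do not enter the bound.

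**Corollary 1.** For Fisher's exact test, with counts and p-values handled at unit cost, the significant CCSs can be found in $O(np+m)$ space by two runs of Algorithm 1. They can also be found by $n+2$ runs that output only CCSs admissible for $\mathcal D_{\max(1,k_0-1)}$.

CALDERA uses breadth-first search to tighten the rule early, at a cost in memory. The second form of the corollary stays within one step of the final value $k_0$ in linear space.

### 2.4 Worst-case delay and a deterministic variant

**Theorem 2.** Fix a pruning rule with $N$ admissible CCSs. Let $0<\delta\le1/2$ and $\Delta=nm\log p\,\log(np/\delta)$. With probability at least $1-\delta$:

1. Algorithm 1 produces its $j$-th output within time $O(j\Delta)$, simultaneously for all $j$, and halts within time $O((N+1)\Delta)$.
2. Given a bound $\bar N\ge\max(N,2)$, a variant lists the admissible CCSs with worst-case delay $O(\Delta\log\bar N)$ in space $O((np+m)\log\bar N)$. One can always take $\bar N=p2^n$.

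**Theorem 3.** For a fixed pruning rule, the admissible CCSs can be listed deterministically in $O(np+m)$ space and time
$$O\Big(np+m+n(n+\log p)\log p\sum_{S\text{ admissible}}\mathrm{vol}(S)\Big).$$

## 3 Lower bounds

On trees, Theorem 1 lists the $N$ admissible CCSs of a fixed rule in expected time $O((N+1)np\log p)$. We now examine how far this could be improved.

A *stratum rule* is given by disjoint nonempty sets of samples, and admits a pattern if it contains none of them entirely. A *support cap* admits the patterns of size at most $s$. We use the Strong Exponential Time Hypothesis (SETH) and the combinatorial clique hypothesis, both for bounded-error randomized algorithms. The latter asserts that, for fixed $h\ge3$ and $\gamma>0$, no combinatorial algorithm detects an $h$-clique on $q$ vertices in time $O(q^{h-\gamma})$ [Abboud et al., 2015]. As usual, "combinatorial" informally excludes fast matrix multiplication.

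**Theorem 4.** Consider always-correct randomized algorithms that only have to print the pattern of each admissible CCS, on trees of maximum degree 3. Let $c\ge1$ and $0<\varepsilon<1$ be constants.

1. For every fixed $g\ge2$, there are instances with $n=O(\log p)$ and $N=\Theta(p^{g-1})$ that require $\Omega(Np)$ queries when the rule is an oracle.
2. Under SETH, expected time $O(n^c(p^c+Np^{1-\varepsilon}))$ is impossible for stratum rules.
3. Under the combinatorial clique hypothesis, no combinatorial algorithm has expected time $O((np)^c+N(np)^{1-\varepsilon})$ for stratum rules.
4. Under SETH, expected time $O(n^c(p+N)p^{1-\varepsilon})$ is impossible for support caps.

Parts 1–3 allow preprocessing of any fixed polynomial degree. Part 4 does not, but it covers the kind of rule that arises from Fisher's test.

## 4 Discussion

Under any subset-closed rule on patterns, CCSs can be listed in linear space at an expected cost close to that of reading their covariates and those of their neighbors, once per incident edge. These guarantees are theoretical, and we report no experiments. They do not cover rules that depend on more than the pattern, such as a cap on $|S|$. We leave open whether the factor $\log\bar N$ in Theorem 2 and the extra factor $n+\log p$ in Theorem 3 can be removed.

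## S-1 Proofs

### S-1.1 Basic facts on closures and pivots

**(F1)** *Every set $K(w,X)$ is a CCS. If $w\in S\in\mathcal C$, then $S=K(w,I(S))$.*

The pattern of $K(w,X)$ is contained in $X$, and the pattern of a neighbor is not. For the second claim, $S\subseteq K(w,I(S))$ by connectivity, and a strict inclusion would give a neighbor of $S$ with pattern inside $I(S)$.

It follows that $|\mathcal C|\le p2^n$, and that two CCSs sharing a vertex satisfy $S\subseteq T$ if and only if $I(S)\subseteq I(T)$. In particular, $S+v$ is the smallest CCS containing $S\cup\{v\}$. Its pattern is $I(S)\cup I(v)$, and it contains a vertex $u\in Ne(S)$ exactly when $R_S(u)\subseteq R_S(v)$.

**(F2)** *A neighbor $v$ is a pivot if and only if it is the first vertex of $Ne(S)\cap(S+v)$. In that case $Ne(S)\cap(S+v)=Q_S(v)$.*

The first claim restates the definition. For the second, a neighbor $u$ with $R_S(u)\subsetneq R_S(v)$ would precede $v$. Thus a pair $S\to T$ determines its pivot.

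**(F3)** *If $S\subsetneq T$ are CCSs, then $Ne(S)\cap T$ is nonempty and its first vertex $v$ is a pivot.*

Nonemptiness follows from the connectivity of $T$. Since $S+v\subseteq T$, (F2) applies.

**(F4)** *If $S\to T$, no CCS lies strictly between $S$ and $T$.*

Let $v$ be the pivot and let $U\in\mathcal C$ satisfy $S\subsetneq U\subseteq T$. By (F2) and (F3), $U$ meets $Q_S(v)$. Hence $I(U)=I(T)$ and $U=T$.

### S-1.2 Lemma 1: the tree and its children

By (F1) and (F3), the $r$-chain of $T$ is well defined, stays in $T$, and satisfies $S_j\to S_{j+1}$. Sets and patterns increase strictly, so $\ell\le\min(n,|T|-1)$. The $r$-chain of $S_j$ is $S_0,\dots,S_j$, because $v_0,\dots,v_{j-1}\in S_j\subseteq T$. If $r=\rho(T)$, every $S_j$ also has root $r$. So $\mathcal P$ defines an increasing tree, in which the path to $T$ is its $\rho(T)$-chain.

**Lemma 3.** Let $r\in S\in\mathcal C$, with $r$-chain $S_0,\dots,S_\ell$ and pivots $v_0,\dots,v_{\ell-1}$. Let $v$ be a pivot of $S$ and let $T=S+v$.

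- If $Q_S(v)\cap F(r,S)=\emptyset$, the $r$-chain of $T$ is $S_0,\dots,S_\ell,T$.
- Otherwise, for some $j<\ell$, it begins with $S_0,\dots,S_j$ and then uses a pivot preceding $v_j$. In this case it does not contain $S$.

*Proof.* A vertex of $F(r,S)$ is adjacent to some $S_j$ and lies outside $S$, by the choice of $v_j$. So $F(r,S)\subseteq Ne(S)$, and (F2) gives $T\cap F(r,S)=Q_S(v)\cap F(r,S)$.

The set $T$ contains every $v_j$. Its chain therefore follows that of $S$ until the first $j$, if any, at which $T$ contains a neighbor of $S_j$ preceding $v_j$. Such a $j$ exists exactly when $T$ meets $F(r,S)$. If there is none, the chain reaches $S$ and continues with $v$, by (F2). If there is one, the chain cannot contain $S$, since it would then begin with the chain of $S$. ∎

If $\mathcal P(T)=S$, then $S$ is next to last on the $\rho(T)$-chain of $T$. This gives (C1) and (C3), and Lemma 3 gives (C2). Conversely, (C1)–(C3) and Lemma 3 with $r=\rho(S)$ give $\mathcal P(T)=S$. ∎

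### S-1.3 Lemma 2: the volume inequality

Suppose that $S\to T$, $i\in I(T)\setminus I(S)$ and $w\in S$. The CCS $U=K(w,I(T)\setminus\{i\})$ satisfies $S\subseteq U\subsetneq T$. By (F4), $U=S$. So $T$, $i$ and $w$ determine $S$, which proves disjointness. For each $i$, the volumes of these sets therefore sum to at most $\mathrm{vol}(T)$. Summing over $i\in I(T)$ gives the inequality. ∎

### S-1.4 Theorem 1: correctness and cost of Algorithm 1

**Correctness.** The vertices passing line 9 are exactly the pivots $v$ for which $S+v$ is currently admissible. Indeed, by definition no earlier vertex can strike a pivot. If $v$ is not a pivot, the first $u$ with $R_S(u)\subseteq R_S(v)$ is a pivot preceding $v$. If $S+v$ is admissible at the turn of $v$, then $S+u$ was admissible at the turn of $u$, and $u$ struck $v$.

Line 11 computes $Q_S(v)$. By induction and Lemma 3, every call has $r=\rho(S)$ and $F=F(r,S)$. Line 12 thus checks (C2) and (C3), and line 4 finds the admissible children of $\emptyset$. By Lemma 1, the algorithm is a depth-first traversal of the tree. It skips a subtree exactly when the top of that subtree is inadmissible at its turn.

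If $T$ is admissible at some time, then $T$ and its nonempty ancestors were admissible at all earlier times. Hence:

> $(*)$ A currently admissible CCS that lies in a subtree whose turn has ended has already been output.

This proves the claims about the outputs.

**Space.** The recursion has depth at most $\min(n+1,p)$, and each call stores $O(n+p)$ words. The sets $F$ are represented by one global array of counters. A call increments the counter of $v$ when the turn of $v$ ends, and undoes its increments before returning. During the turn of $v$, the positive counters describe $F\cup\{u:u\prec_Sv\}$. This is the set passed in line 13. It can also replace $F$ in line 12, since no vertex of $Q_S(v)$ precedes the pivot $v$. The total space is $O(np+m)$.

**Charging the work.** A *trial* is a call to GROW in line 4, with *target* $K(r,I(r))$, or an execution of lines 10–12, with target $S+v$. The target $T$ of a trial is admissible at that time. We claim that $T$ is output either before the trial or at its end.

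This is clear if the trial succeeds. If $\rho(T)\ne r$, then $T$ lies in the subtree of an earlier root, and $(*)$ applies. In the remaining case, $\rho(T)=r$ and (C2) fails. By Lemma 3, $T$ lies in the subtree of a child of some $S_j$ whose turn came before that of $S_{j+1}$. Again $(*)$ applies.

We charge each trial to its target, and the rest of a call on $S$ to $S$. An output $T$ receives three kinds of charge.

1. Its own call costs $O((n+\log p)\mathrm{vol}(T))$. This includes sorting and $O(n)$ time per neighbor for forming patterns and querying the rule.
2. For each $S\to T$, lines 10–11 and the test of $Q\cap F$ run at most once. They cost $O(|I(T)\setminus I(S)|\cdot|Ne(S)|)$, because line 10 inspects only the samples in $R_S(v)$. By Lemma 2, the total is $O(n\,\mathrm{vol}(T))$.
3. For each $r\in T$, GROW is called at most once from $r$ with target $T$. A call in line 4 means that the $r$-chain of $T$ has one set. A call in line 12 means, by Lemma 3, that $S$ is the next-to-last set of that chain, which determines $S$ and $v$.

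To bound the third charge, let $u_1=r,u_2,\dots$ be the order in which a complete breadth-first search from $r$ discovers $T$. This order does not depend on the ranking. Put $U_j=\{u_1,\dots,u_j\}$. Let $w(r,T)$ be the volume of the largest $U_j$ in which $r$ is ranked first, and set
$$W(T)=\sum_{r\in T}w(r,T).$$
Then $\mathrm{vol}(T)\le W(T)\le2mp$. GROW reads at most $w(r,T)$ adjacency entries, at a cost of $O(n)$ each.

Let $T_1,T_2,\dots$ be the outputs. The time until the $j$-th output is therefore
$$O\Big(np+m+\sum_{i\le j}\big(nW(T_i)+\mathrm{vol}(T_i)\log p\big)\Big).\tag{1}$$
With $j=|\mathcal L|$, the same expression bounds the whole run.

**Lemma 4.** Let $H=\sum_{t=1}^{2m}1/t=O(\log p)$. Conditionally on any event $\{T_i=T\}$ of positive probability, and for all $\lambda\ge1$,
$$\mathbb E\,W(T)\le(1+H)\mathrm{vol}(T),\qquad \Pr\big[W(T)>(1+2\lambda H)\mathrm{vol}(T)\big]\le p^2e^{-\lambda}.$$

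*Proof.* Until the end of the turn of a vertex $r$ in line 3, the run depends only on the ranking up to $r$. The set $T$ can be output only during the turn of $\rho(T)$. So the event $\{T_i=T\}$ is determined by the sequence of tokens up to and including the first token of $T$.

Condition on this sequence. It fixes $\rho(T)$, and the tokens of $T'=T\setminus\{\rho(T)\}$ remain in uniformly random relative order. We have $w(\rho(T),T)=\mathrm{vol}(T)$, so we may assume $T'\ne\emptyset$.

Let $r\in T'$. It can be first in $U_j$ only if $U_j\subseteq T'$, and it is then first with probability $\deg(r)/\mathrm{vol}(U_j)$. Thus
$$\mathbb E\,w(r,T)\le\deg(r)\sum_j\frac{\deg(u_j)}{\mathrm{vol}(U_j)}\le\deg(r)H.$$
Summing over $r$ proves the first bound.

For the second, let $M=\mathrm{vol}(T')$. As $r$ and $j$ vary, there are at most $p^2$ sets $U=U_j\subseteq T'$. Each has probability at most $e^{-\lambda}$ of owning none of the first $\lceil\lambda M/\mathrm{vol}(U)\rceil$ tokens of $T'$. Suppose that none of these events occurs. Let $t(r)$ be the position of the first token of $r$ among the tokens of $T'$. Taking the set $U$ that defines $w(r,T)$ gives
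$$t(r)\le\lceil\lambda M/w(r,T)\rceil\le2\lambda M/w(r,T).$$
The positions $t(r)$ are distinct, so $\sum_{r\in T'}w(r,T)\le2\lambda MH$. ∎

Summing the first bound over $i$ and $T$, with weights $\Pr[T_i=T]$, gives
$$\mathbb E\sum_iW(T_i)\le(1+H)\,\mathbb E\sum_i\mathrm{vol}(T_i).$$
Together with (1), this proves Theorem 1. ∎

### S-1.5 Corollary 1: computing Tarone's threshold

Keep a histogram of the pattern sizes of the CCSs counted so far. Let $k$ be the least positive integer such that at most $k$ of them satisfy $\psi(|I(S)|)\le\alpha/k$. Then $k$ never decreases and never exceeds $k_0$. Counting one more CCS raises $k$ by at most one, so an update takes $O(n)$ operations.

Run Algorithm 1 with the adaptive rule $\mathcal D_k$, counting each output. For the final $k$, every CCS with $\psi(|I(S)|)\le\alpha/k$ has been counted, by Theorem 1. So $k=k_0$. A second run with $\mathcal D_{k_0}$ evaluates the p-values.

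For the second form, replace the first run by runs $s=0,\dots,n$. Run $s$ uses the rule $\{X\in\mathcal D_k:|X|\le s\}$ and counts only outputs with pattern size $s$. As before, the final $k$ is $k_0$. The claim is immediate if $k_0=1$. Otherwise, consider the output that raises $k$ to $k_0$. It is admissible for $\mathcal D_{k_0-1}$. So are all earlier outputs, whose patterns are no larger in size, and all later outputs, whose patterns lie in $\mathcal D_{k_0}$. ∎

### S-1.6 Theorem 2: from total time to delay

Put $\eta=1+\ln(p2^n)$ and $\lambda=\ln(p^3\eta/\delta)=O(\log(np/\delta))$. Let $Z_i$ indicate that $T_i$ exists and $W(T_i)>2m(1+2\lambda H)$, and put $Y=\sum_iZ_i/i$.

By Lemma 4 and $N\le p2^n$, we have $\mathbb E\,Y\le p^2e^{-\lambda}\eta=\delta/p$. Markov's inequality gives $Y\le1/p$ with probability at least $1-\delta$. On this event, for every $j$,
$$\sum_{i\le j}W(T_i)\le2m(1+2\lambda H)j+2mp\,jY\le4m(1+\lambda H)j.$$
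Substituting in (1) proves part 1.

For part 2 we use geometric amortization [Capelli and Strozecki, 2021, Theorem 6]. It takes a deterministic enumerator that uses space $\sigma$, stops at its last output, and produces its $j$-th output within $j\tau$ steps for all $j$. Given $\tau$ and a bound $\bar N$ on the number of outputs, it yields an enumerator of the same set with delay $O(\tau\log\bar N)$ and space $O(\sigma\log\bar N)$.

Draw the ranking once, and let Algorithm 1 emit a dummy output when it halts. On the event above, the hypotheses hold with $\tau=O(\Delta)$, $\sigma=O(np+m)$ and the bound $\bar N+1$. Suppressing the dummy at most doubles the delay. ∎

### S-1.7 Theorem 3: a deterministic choice of root

We replace the root by a leader, defined by Kruskal's merging process with union by size. Number the edges of $G$. For $T\in\mathcal C$, start with singleton clusters, each led by its own vertex, and scan the edges of $G[T]$ in order. When an edge joins two clusters, merge them. The cluster of larger volume wins, with ties going to the one containing the lower-numbered endpoint. The winner's leader leads the union.

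Let $\mathrm{lead}(T)$ be the final leader, and let $A(r,T)$ be the last cluster led by $r$. For $r\ne\mathrm{lead}(T)$, these are exactly the losing clusters. Whenever the cluster of a vertex loses, the volume of the cluster containing that vertex at least doubles. Hence
$$\sum_{r\in T}\mathrm{vol}(A(r,T))\le(1+\log_2 2m)\,\mathrm{vol}(T).\tag{2}$$

**Testing a leader.** Given only $r\in T$ and $I(T)$, we can decide whether $r=\mathrm{lead}(T)$ in time $O((n+\log p)\mathrm{vol}(A(r,T)))$. Note that a neighbor of a vertex of $T$ belongs to $T$ exactly when its pattern lies in $I(T)$, which takes $O(n)$ time to check.

Start with $A=\{r\}$ and keep a heap of the edges of $G[T]$ incident to $A$, discarding internal edges as they are extracted. If no edge leaves $A$, then $A=T$ and $r$ is the leader. Otherwise, the next merge of $A$ uses the smallest leaving edge $e$. The other cluster is the component of the outer endpoint of $e$ in the edges of $G[T]$ smaller than $e$.

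Search this component, summing degrees as vertices are discovered, and reject as soon as the sum exceeds $\mathrm{vol}(A)$. If the search finishes, absorb the component when $A$ wins, and reject otherwise. Absorbed components are disjoint, and a rejecting search reads at most $\mathrm{vol}(A)$ adjacency entries. This proves the time bound.

**The traversal.** Define the parent of $T$ from its $\mathrm{lead}(T)$-chain. A nonempty parent $S$ satisfies $S\to T$, so we again get an increasing tree. The admissible children of $\emptyset$ are found by testing whether $r=\mathrm{lead}(K(r,I(r)))$, for each $r$ with $I(r)\in\mathcal D$.

At a CCS $S$, find the admissible pivots by lines 7–10. For each target $T=S+v$, run the leader test from every $r\in S$. If one succeeds, compute the $r$-chain of $T$, and recurse when its next-to-last set is $S$. This finds exactly the admissible children of $S$.

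A chain takes $O(n\,\mathrm{vol}(T))$ time to compute. Maintaining $|I(u)\setminus I(S_j)|$ for all $u\in T$ costs $O(n|T|)$ overall. With these counters, each of the at most $n$ steps needs only a scan and a search of the adjacency lists of $T$.

By Lemma 2, a vertex lies in at most $n$ sets $S$ with $S\to T$. So each pair $(r,T)$ is tested at most $n+1$ times, and the chain of $T$ is computed at most $n$ times. Every target is admissible. By (2) and the first two charges in S-1.4, it costs $O(n(n+\log p)\mathrm{vol}(T)\log p)$ in total. The stack takes $O(np)$ space and the heap takes $O(m)$. ∎

### S-1.8 Theorem 4: lower bounds on combs

A *comb* is a path of vertices with empty patterns, each carrying one pendant leaf. A CCS of a comb is a single leaf or contains the whole path. Every union of leaf patterns is the pattern of a CCS.

In parts 1–3, the leaves form $g\ge2$ groups of $q$, with $g$ constant, so $p=2gq$. The rule forbids the union of any two leaves of one group. A *transversal* consists of one leaf from each group. If no transversal has an admissible pattern, then
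$$N\le gq+g(q+1)^{g-1}=O(q^{g-1}).\tag{3}$$

**Part 1.** Let $q=2^d$, and take the samples $[g]\times[d]\times\{0,1\}$. Group $j$ has a leaf with pattern $\{(j,t,a_t):t\in[d]\}$ for each $a\in\{0,1\}^d$. Let $\mathcal D$ consist of the sets with fewer than $gd$ elements that contain no pair $\{(j,t,0),(j,t,1)\}$. No transversal is admissible, and any $g-1$ leaves from distinct groups are. So $N=\Theta(q^{g-1})$.

For each of the $q^g$ transversal patterns $X$, the family $\mathcal D\cup\{X\}$ is a pruning rule with an additional admissible CCS. A run on $\mathcal D$ that does not query $X$ would also be a run on $\mathcal D\cup\{X\}$, where it is incorrect. So every run makes at least $q^g=\Omega(Np)$ queries.

**From listing to deciding.** In parts 2 and 3, add $g$ marker samples outside the strata, with marker $j$ carried by exactly the leaves of group $j$. Run the supposed algorithm for three times its expected-time bound, evaluated at (3). Answer yes if it does not finish or prints a pattern containing all the markers. This decides whether an admissible transversal exists, with error probability at most $1/3$.

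**Part 2.** Given sets $A_1,\dots,A_g\subseteq\{0,1\}^d$ of size $q$, the orthogonal vectors problem asks for one vector from each set such that no coordinate is 1 in all of them. Under SETH, it has no algorithm running in time $q^{g-\gamma}d^{O(1)}$, for any fixed $g\ge2$ and $\gamma>0$. This is the reduction of Williams [2005], with the variables split into $g$ blocks.

For each $t\in[d]$, take the stratum $\{t\}\times(\{0,1\}^g\setminus\{1^g\})$. The leaf of $a\in A_j$ carries $(t,z)$ exactly when $z_j\ne a_t$. Two leaves of one group differ in some coordinate and cover its stratum. A transversal misses $(t,z)$ exactly when $z$ is the tuple of its $t$-th coordinates. It is therefore admissible exactly when its vectors are orthogonal.

Here $n=O(d)$. For $g\ge c+1$, the supposed algorithm would solve the problem in time $O(d^cq^{g-\varepsilon})$, a contradiction.

**Part 3.** Let $G'$ have $q$ vertices, and give each group one leaf per vertex. Each vertex counts among its own non-neighbors. The strata are the following copies of $V(G')$, and a leaf carries no sample of a stratum unless stated.

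- In $Y_j$, for $j\in[g]$, leaf $a$ of group $j$ carries every sample except $a$.
- In $Y_{jl}$, for $j<l$, leaf $a$ of group $j$ carries the non-neighbors of $a$, and leaf $b$ of group $l$ carries every sample except $b$.
- In $Y_0$, leaf $a$ of any group carries the non-neighbors of $a$.

Two leaves of group $j$ cover $Y_j$. A transversal is admissible exactly when its vertices are pairwise adjacent and have a common neighbor. So one exists exactly when $G'$ has a $(g+1)$-clique.

Here $n,p=O(q)$. For $g\ge2c$, the clique would be detected in time $O(q^g+q^{g+1-2\varepsilon})$, contradicting the hypothesis.

**Part 4.** Karthik and Manurangsi [2018, Theorems 1.4 and 4.3] prove the following under SETH. For every $\gamma>0$, there is a constant $\beta$ such that a closest pair in Hamming distance among $q$ points of $\{0,1\}^d$, with $d=(\log q)^\beta$, cannot be found in time $O(q^{2-\gamma})$. We may assume the points are distinct, since sorting detects duplicates.

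Build a comb with a leaf of pattern $\{(t,a_t):t\in[d]\}$ for each point $a$. Then $n=2d$, and the union of two leaf patterns has size $d$ plus the distance between the points. Under the support cap $d+b$, an admissible CCS with pattern size above $d$ exists exactly when two points are within distance $b$. If there is none, then $N\le2q+1$.

The same time-out argument decides between these cases in time $O(d^cq^{2-\varepsilon})$. Try every $b\in[d]$, repeating each test $O(\log d)$ times. This gives the minimum distance with bounded error in time $q^{2-\varepsilon}d^{O(1)}$. A pair attaining it is recovered in $O(\log q)$ rounds of amplified tests. Each round splits the points into three nearly equal parts and keeps two parts whose union has the same minimum distance. This contradicts the cited theorem with $\gamma=\varepsilon/2$. ∎
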